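# HOW FAR CAN THE WKB ERROR BOUNDS FOR SPLINE SMOOTHING BE BEATEN? FINITE-SAMPLE LIMITS OVER ALL DESIGNS

Claude

*Autonomous unpublished manuscript*

Running Title: LIMITS FOR ERROR BOUNDS

**Abstract**

The WKB approximation of the equivalent kernel gives an asymptotic formula for the Bayesian error bounds of a smoothing spline. Read backwards, the formula says how many observations a given profile of error bounds requires. We ask by what factor a design can improve on this number. For cubic splines with a constant smoothing parameter we prove that no design improves on it, at any sample size. This is a sharp integral inequality for the diagonal of the equivalent kernel. For a second-derivative penalty with variable smoothing parameter $k_0/h^4$, where $k_0$ is positive and $C^2$, the best factor over all designs is $1-J_*/(6h^2)+o(h^{-2})$ as $h\to\infty$. Here $J_*$ is the minimum of an explicit functional, and both signs occur. Finally, for penalties of any fixed order $m$, the best factor over all designs and all smoothing parameters with $\sup k/\inf k\le R$ is of exact order $(1+\log R)^{(2m-2)/(2m-1)}$.

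*Key words and phrases.* Equivalent kernel, Green's function, optimal design, Riccati equation, variable smoothing parameter, WKB-method.

## 1. Introduction.

Suppose that $y_i=g(t_i)+\varepsilon_i$, $i=1,\dots,n$, where $t_i\in[0,1]$ and the errors are independent $\mathcal N(0,\sigma^2)$. The smoothing spline with smoothing parameter $k(t)>0$ is

$$\hat g=\arg\min_{f\in W_2^2}\Big\{\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+\int_0^1k(t)f''(t)^2dt\Big\}.$$

It can be written as $\hat g(t)=n^{-1}\sum_iW_n(t,t_i)y_i$, where $W_n$ is the equivalent kernel. In the Bayesian model for $\hat g$, the posterior variance of $g(t)$ is $\sigma^2W_n(t,t)/n$ (Wahba 1983, Abramovich and Steinberg 1996).

Abramovich and Grinshtein (1999) approximated $W_n$ by the WKB-method. They took $k=k_0/h^4$ with $k_0$ smooth and $h$ large, and a design close to a smooth positive density $p$. At interior points their result gives

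$$W_n(t,t)\sim2^{-3/2}k(t)^{-1/4}p(t)^{-3/4},\tag{1.1}$$

which extends the formula of Silverman (1984, 1985) for constant $k$. They used (1.1) to explain how the design and the smoothing parameter govern the error bounds.

Formula (1.1) does not cover designs that cluster, replicate points or vary on the scale of the bandwidth. Such designs might give better error bounds than (1.1) allows for any density. To measure this, we solve (1.1) for $p$ and insert the exact kernel:

$$p^*(t)=\tfrac14\,k(t)^{-1/3}W_n(t,t)^{-4/3},\qquad E=\int_0^1p^*(t)\,dt.\tag{1.2}$$

The prior is determined by $nk$. With the prior held fixed, (1.1) asks for $nE$ observations to produce the error bounds that the design achieves with $n$. We call $E$ the *gain* of the design. The WKB formula is beaten when $E>1$.

In this paper we find how large the gain can be. For constant $k$ we prove that

$$\int_0^1W_n(t,t)^{-4/3}dt\le4k^{1/3}\tag{1.3}$$

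for every $n$, every $k$ and every design, and that the constant 4 is sharp. Thus $E\le1$, and the asymptotic formula is a finite-sample lower bound with no remainder term. For $k=k_0/h^4$, with $k_0\in C^2$ positive, we determine the best gain up to $o(h^{-2})$. Apart from a borderline case, whether it exceeds one for large $h$ is decided by the sign of one Sturm–Liouville eigenvalue. For arbitrary $k$ with $\sup k/\inf k\le R$, the best gain is of order $(1+\log R)^{2/3}$.

Approximations of the equivalent kernel for designs with a limiting density were also developed by Nychka (1995), Eggermont and LaRiccia (2006) and, for variable $k$, Wang, Du and Shen (2013). The work closest to (1.2) is that of Pauwels, Bach and Vert (2018). They view the reciprocal of the diagonal as a regularized Christoffel function and, for translation-invariant kernels, recover a fixed density from it in the limit. Lower bounds of the right order over all designs are known for the integrated posterior variance (Plaskota 1996, Ritter 2000). Dette, Melas and Pepelyshev (2011) study $D$- and $G$-optimal designs for smoothing splines. To our knowledge, a sharp constraint on the whole variance profile, valid for all designs, has not been given before.

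Our tools have classical origins. We use the forward and backward Riccati equations of the two-filter smoother (Fraser and Potter 1969). Integrating a Riccati equation to obtain a semiclassical constant is familiar for second-order operators (e.g. Benguria and Loss 2000). The new step is an exact sum-of-squares identity for the fourth-order problem, which couples the two filters. The covering argument of Section 4 is in the spirit of Otelbaev's averaging method (see Chernyavskaya and Shuster 1999, Nursultanov and Rozenblum 2026).

Section 2 contains the identity and the two sharp results. Section 3 translates them into statements about error bounds and sample sizes. Section 4 treats penalties of arbitrary order and rough smoothing parameters, with results that are sharp up to constant factors. The lemmas are proved in the Appendix.

## 2. Sharp bounds for the diagonal of the equivalent kernel.

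We first bring the penalty to a normal form and express the diagonal of the kernel exactly through two Riccati systems. Theorems 1 and 2, at the end of the Section, are then derived from one identity.

### 2.1. Designs and their gain.

Throughout, $k$ is measurable and lies between two positive constants. A *design* is a probability measure $F$ on $[0,1]$ with at least two points of support. The norm

$$\|f\|_F^2=\int f^2dF+\int_0^1kf''^2dt$$

is equivalent to the usual norm of $W_2^2$. Let $W_F$ be its reproducing kernel, so that

$$1/W_F(t,t)=\min\{\|f\|_F^2:\ f(t)=1\}.\tag{2.1}$$

If $F$ is the empirical distribution of the $t_i$, then $W_F=W_n$. Define $E(k,F)$ by (1.2) with $W_F$ in place of $W_n$, and put

$$E(k)=\sup_FE(k,F).$$

**Lemma 1** *If designs $F_j$ converge weakly to a design $F$, then $E(k,F_j)\to E(k,F)$.*

The supremum is therefore unchanged if we restrict it to empirical distributions of all sizes, or to continuous positive densities.

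### 2.2. Normal form of the penalty.

For the rest of this Section, let $k=k_0/h^4$ with $k_0\in C^2[0,1]$ positive. Put

$$x=\int_0^tk_0^{-1/3},\qquad X=\int_0^1k_0^{-1/3},\qquad\nu=\frac{d}{dt}k_0^{1/3},\qquad q=\frac12\frac{d^2}{dt^2}k_0^{2/3}.$$

We regard $\nu$ and $q$ as functions of $x$. Unless $t$ is shown, derivatives are now taken in $x$ and integrals are over $[0,X]$. Then $q=\nu'+\nu^2$, and the penalty with weight $k_0$ becomes

$$\int(f''-\nu f')^2=\int(f''^2+qf'^2)+\nu(0)f'(0)^2-\nu(X)f'(X)^2.\tag{2.2}$$

Let $\mu$ be the image of $h^4F$ on $[0,X]$. By (2.1), the function $\lambda(x)=h^4/W_F(t,t)$ satisfies

$$\lambda(x)=\min_{f(x)=1}\Big\{\int f^2d\mu+\int(f''-\nu f')^2\Big\},\qquad E(k,F)=\frac1{4h^4}\int\lambda^{4/3}.\tag{2.3}$$

### 2.3. Riccati representation of the diagonal.

Suppose that $\mu$ has a continuous positive density, also denoted by $\mu$. Consider the forward and backward systems

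$$\begin{aligned}a'&=\mu-b^2,&b'&=a-bc,&c'&=2b-c^2+q,\\-\tilde a'&=\mu-\tilde b^2,&-\tilde b'&=\tilde a-\tilde b\tilde c,&-\tilde c'&=2\tilde b-\tilde c^2+q,\end{aligned}\tag{2.4}$$

with $(a,b,c)(0)=(0,0,\nu(0))$ and $(\tilde a,\tilde b,\tilde c)(X)=(0,0,-\nu(X))$. Write

$$\delta=b-\tilde b,\qquad\gamma=c+\tilde c,\qquad w=\lambda^{1/3}.$$

**Lemma 2** *Both solutions exist on $[0,X]$, with $a,\tilde a\ge0$, $c\ge\nu$, $\tilde c\ge-\nu$ and $\gamma>0$. Moreover, $w^3=a+\tilde a-\delta^2/\gamma$ and*

$$w'=-\frac{2w\delta}{3\gamma},\qquad\delta'=w^3+\frac{\delta^2}{\gamma}-bc-\tilde b\tilde c,\qquad\gamma'=2\delta-(c^2-\tilde c^2).\tag{2.5}$$

For constant $\mu$ and $q=0$, the positive stationary solution has $c=w$ and $b=w^2/2$, so that $w^4=4\mu$. This is (1.1). The squares introduced below measure the departure from this state.

### 2.4. The main theorems: proofs and discussion.

**Theorem 1** *Let $k\in C^2[0,1]$ be positive. Take $h=1$, $k_0=k$, and put*

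$$Q^2=\int q_+^2,\qquad N=(\nu(0))_+^3+(-\nu(X))_+^3.$$

*For every design $F$, the gain $E=E(k,F)$ satisfies*

$$E\le1+\tfrac13Q\sqrt E+\tfrac1{12}(Q^2+N).\tag{2.6}$$

*In particular, if $k$ is constant, then $E(k)\le1$ and (1.3) holds for every design.*

**Proof.** By Lemma 1 we may assume that $F$ has a continuous positive density. We derive the basic identity for general $h$, since it will be needed again. Put

$$\begin{aligned}\Sigma(b,c)&=(b-\tfrac12wc)^2+\tfrac18(c^2-w^2)^2+\tfrac18(2b-c^2)^2\\&=\tfrac32b^2-wbc+\tfrac18w^4-\tfrac14c^2(2b-c^2),\end{aligned}$$

and define

$$S=\Sigma(b,c)+\Sigma(\tilde b,\tilde c)+\frac{w\delta^2}{3\gamma},\qquad\Psi=\tfrac32(a-\tilde a)+\tfrac1{12}(c^3-\tilde c^3)-w\delta.$$

From (2.4) and (2.5),

$$\begin{aligned}(a-\tilde a)'&=2\mu-b^2-\tilde b^2,\\\tfrac13(c^3-\tilde c^3)'&=c^2(2b-c^2)+\tilde c^2(2\tilde b-\tilde c^2)+q(c^2+\tilde c^2),\\(w\delta)'&=w^4+\frac{w\delta^2}{3\gamma}-w(bc+\tilde b\tilde c).\end{aligned}$$

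Adding these with the factors $\frac32$, $\frac14$ and $-1$ gives

$$\Psi'=3\mu-\tfrac34w^4+\tfrac14q(c^2+\tilde c^2)-S.$$

Since $\int\mu=h^4$ and $\int w^4=4h^4E$, we obtain

$$3h^4(1-E)=\int S-\frac14\int q(c^2+\tilde c^2)+\Psi(X)-\Psi(0).\tag{2.7}$$

The boundary terms have a lower bound that does not depend on the design.

**Lemma 3** *We have $\Psi(X)\ge-\frac14(-\nu(X))_+^3$ and $-\Psi(0)\ge-\frac14(\nu(0))_+^3$.*

Now take $h=1$. We use the inequality

$$\tfrac14qc^2\le\tfrac14q_+w^2+\tfrac18q_+^2+\tfrac18(c^2-w^2)^2$$

and the same inequality for $\tilde c$. Their last terms are absorbed by $S$. By the Cauchy–Schwarz inequality, $\int q_+w^2\le2Q\sqrt E$. Hence (2.7) yields

$$3(1-E)\ge-Q\sqrt E-\tfrac14Q^2-\tfrac14N,$$

which is (2.6). For constant $k$ we have $Q=N=0$. □

The identity (2.7) also gives the exact second term of the best gain. Define

$$J(y)=\int(25y'^2-2qy^2),\qquad J_*=\min\Big\{J(y):\ y\in W_2^1,\ y(0)=y(X)=0,\ \int y^4=1\Big\}.\tag{2.8}$$

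The minimum is attained, because $W_2^1$ is compactly embedded in $C[0,X]$. Its sign is that of the lowest Dirichlet eigenvalue of $-25D^2-2q$.

**Theorem 2** *Let $k_0\in C^2[0,1]$ be fixed and positive. Then, as $h\to\infty$,*

$$E(k_0/h^4)=1-\frac{J_*}{6h^2}+o(h^{-2}).$$

*If designs $F_h$ attain this gain to within $o(h^{-2})$, then each of their weak limit points has density $k_0(t)^{-1/3}y(x(t))^4$ for some minimizer $y$ in (2.8).*

**Proof.** One direction is a construction.

**Lemma 4** *We have $\limsup_{h\to\infty}h^2\{1-E(k_0/h^4)\}\le J_*/6$.*

For the converse, take any sequence $h\to\infty$ and designs $F_h$ whose gains $E$ are within $o(h^{-2})$ of the best. By Lemma 1 we may replace them by designs with continuous positive densities, keeping this property and the weak limit points. Below, $\|\cdot\|$ is the norm of $L_2[0,X]$.

*Compactness.* Replacing $k_0$ by $k_0/h^4$ in Theorem 1 multiplies both $Q^2$ and $N$ by $h^{-4}$. Thus (2.6) and Lemma 4 give $E=1+O(h^{-2})$, and so $\|w^2\|=O(h^2)$. Both $\|c^2-w^2\|^2$ and $\|\tilde c^2-w^2\|^2$ are at most $8\int S$. Therefore (2.7) and Lemma 3 imply

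$$\int S\le O(h^2)+O(1)\Big(\int S\Big)^{1/2},$$

and hence $\int S=O(h^2)$. By (2.4) and (2.5), it follows that

$$\|c'\|,\quad\|\tilde c'\|,\quad\|c^2-w^2\|,\quad\|\tilde c^2-w^2\|,\quad\|\delta\|\quad\text{are all }O(h).\tag{2.9}$$

In particular, $c/h$ and $\tilde c/h$ are bounded in $W_2^1$. Along a subsequence they converge uniformly, and weakly in $W_2^1$. The two limits are nonnegative by Lemma 2 and have the same square by (2.9), so they are one function $z$.

By (2.9), $w^2/h^2\to z^2$ in $L_2$. Hence $w/h\to z$ in $L_4$ and $\int z^4=4$. Since $c(0)=\nu(0)$ and $\tilde c(X)=-\nu(X)$, we also have $z(0)=z(X)=0$. Thus $y=z/\sqrt2$ is admissible in (2.8).

*The limit of the squares.* Passing to a further subsequence, let $\delta/h$ converge weakly in $L_2$. Let $U=\{z>0\}$. On compact subsets of $U$ we have $w/\gamma\to1/2$ and $(w/\gamma)^{1/2}\to2^{-1/2}$ in $L_2$.

The product of a strongly and a weakly convergent sequence in $L_2$ converges in the sense of distributions. The first equation in (2.5) therefore shows that the limit of $\delta/h$ on $U$ is $-3z'$. The third equation then shows that the limit of $(c^2-\tilde c^2)/h$ on $U$ is $-8z'$.

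Applying $u^2+v^2\ge\frac12(u-v)^2$ twice, we get

$$S\ge\frac12\Big\{\delta-\frac w{2\gamma}(c^2-\tilde c^2)\Big\}^2+\frac1{16}(c^2-\tilde c^2)^2+\frac18(c'-q)^2+\frac18(\tilde c'+q)^2+\frac13\Big(\delta\sqrt{w/\gamma}\Big)^2.$$

After division by $h$, the five expressions being squared are bounded in $L_2$. Their weak limits on $U$ are, respectively,

$$-z',\qquad-8z',\qquad z',\qquad z',\qquad-3z'/\sqrt2.$$

Since $z'=0$ almost everywhere outside $U$, weak lower semicontinuity of the norm gives

$$\liminf h^{-2}\int S\ge\Big(\frac12+4+\frac18+\frac18+\frac32\Big)\int z'^2=\frac{25}4\int z'^2.$$

Dividing (2.7) by $3h^2$ and using Lemma 3, we find that along the subsequence

$$\liminf h^2(1-E)\ge\frac{J(z)}{12}=\frac{J(y)}6\ge\frac{J_*}6.$$

The original sequence was arbitrary, so together with Lemma 4 this proves the expansion. It also shows that $y$ is a minimizer.

*The limit of the designs.* By (2.4) and (2.9), both $b/h^2$ and $\tilde b/h^2$ tend to $y^2$ in $L_2$. Since $a,\tilde a\ge0$,

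$$\int_0^x\mu\ge\int_0^xb^2,\qquad\int_x^X\mu\ge\int_x^X\tilde b^2.$$

Both $h^{-4}\mu$ and $y^4$ have total mass one. Hence $h^{-4}\int_0^x\mu\to\int_0^xy^4$ for every $x$. □

**Remark 1.** Let $k$ be constant, with $k_0=1$. A nonnegative minimizer solves $-y''=\text{const}\cdot y^3$. It is therefore $y=3^{1/4}\operatorname{sl}(\varpi t)$, where $\operatorname{sl}$ is the lemniscate sine and $\varpi=2\int_0^1(1-u^4)^{-1/2}du$. The normalization follows from $\operatorname{sl}'^2=1-\operatorname{sl}^4$ and $\operatorname{sl}''=-2\operatorname{sl}^3$, which show that $\operatorname{sl}^4$ and $\operatorname{sl}'^2$ have means $1/3$ and $2/3$ on $[0,\varpi]$. Consequently,

$$E(k)=1-\frac{25\varpi^2}{3\sqrt3}\sqrt k+o(\sqrt k),\qquad k\to0.$$

So the constant 4 in (1.3) cannot be lowered. Designs whose gain is within $o(\sqrt k)$ of the best converge weakly to the density $3\operatorname{sl}^4(\varpi t)$.

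**Remark 2.** Both signs of $J_*$ occur. If $k_0^{2/3}$ is concave, then $q\le0$ and $J_*>0$.

For $k_0=(t+\epsilon)^3$, a one-sided version of the relaxed boundary weights of Oehlert (1992), we have $q=1$ and $X=\log(1+1/\epsilon)$. Here $J_*<0$ exactly when $X>5\pi/\sqrt2$.

A large range of $k_0$ is not necessary. Since $q=\nu'+\nu^2$, integration by parts gives $J(y)\le\int(29y'^2-\nu^2y^2)$. Take $k_0=(1+\epsilon\sin jt)^3$ with any fixed $0<\epsilon<1$, and take $y$ proportional to $\sin\pi t$. Then $J(y)<0$ for all large $j$.

## 3. Finite-sample error bounds.

We now return to the variable $t$. Let the prior for $g''$ be Gaussian white noise with intensity $\tau(t)^2$, with a flat prior on the linear part of $g$. Then $k=\sigma^2/(n\tau^2)$, and the posterior variance is $V(t)=\sigma^2W_n(t,t)/n$.

The exact Bayesian interval is $\hat g(t)\pm z_{1-\alpha/2}\sqrt{V(t)}$. The asymptotic interval of Abramovich and Grinshtein (1999, formula (3.2)) for a density $p$ is

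$$\hat g(t)\pm2^{-3/4}z_{1-\alpha/2}\frac{\sigma}{\sqrt n}\,k(t)^{-1/8}p(t)^{-3/8}.\tag{3.1}$$

For any design, $p=p^*/E$ is a probability density. With this choice, the exact interval is $E^{-3/8}$ times as long as (3.1) at every $t\in[0,1]$. The two theorems therefore have the following consequences.

**Corollary 1** *Let $\tau$ be constant, and let $t_1,\dots,t_n$ be any points of $[0,1]$, not all equal. There is a density $p$ such that the exact interval contains (3.1) at every $t$. Moreover,*

$$n\ge\frac{\sigma^2\tau^{2/3}}4\int_0^1V(t)^{-4/3}dt,\tag{3.2}$$

*and, for every integrable weight $\omega\ge0$,*

$$\int_0^1\omega V\,dt\ge2^{-3/2}\tau^{1/2}\Big(\frac{\sigma^2}n\Big)^{3/4}\Big(\int_0^1\omega^{4/7}dt\Big)^{7/4}.\tag{3.3}$$

**Proof.** The first statement and (3.2) both say that $E\le1$. For (3.3), apply Hölder's inequality to $\omega^{4/7}=(\omega V)^{4/7}(V^{-4/3})^{3/7}$ and use (3.2). □

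The right-hand side of (3.3) is exactly the Bayes risk that (1.1) predicts for the best density, $p\propto\omega^{4/7}$. More generally, consider any criterion that is monotone in the pointwise variances. Its infimum over densities, computed from (1.1), is a lower bound for its value at every finite design.

**Corollary 2** *Let $k=k_0/h^4$ with $k_0\in C^2[0,1]$ positive and $J_*\ne0$. There is $h_0$, depending only on $k_0$, such that the following holds for every $h\ge h_0$.*

*(a) If $J_*>0$, then for every $n$ and every design there is a density $p$ such that the exact interval contains (3.1) at every $t$.*

*(b) If $J_*<0$, then there are a finite design and a density $p$ such that the exact interval is strictly shorter than (3.1) at every $t$.*

**Proof.** By Theorem 2, for large $h$ we have $E(k)<1$ in case (a) and $E(k)>1$ in case (b). In the latter case Lemma 1 provides a finite design with $E>1$. □

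The sample size in (b) depends on $h$, and we do not estimate it. For fixed $k_0$ the relative saving is only of order $h^{-2}$. Next we find how large it can be when $k$ is free.

## 4. Extension to arbitrary orders and rough smoothing parameters.

Replace the penalty by $\int_0^1k(f^{(m)})^2dt$, where $m\ge1$. A design must now have at least $m$ points of support. Formula (2.1) and Lemma 1 are unchanged. The diagonal of the WKB kernel in Remark 3 of Abramovich and Grinshtein (1999) is

$$\kappa_mk^{-1/(2m)}p^{-(2m-1)/(2m)},\qquad\kappa_m=\frac1{2m\sin\{\pi/(2m)\}}\le\frac12.$$

With $\theta=1/(2m-1)$, the gain is therefore

$$E_m(k,F)=\int_0^1k(t)^{-\theta}\Big\{\frac{\kappa_m}{W_F(t,t)}\Big\}^{1+\theta}dt,\qquad E_m(k)=\sup_FE_m(k,F).$$

For an interval $I\subset[0,1]$ of positive length, let

$$r(I)=\min_P\int_I\frac{P^2}k\,dt,$$

where $P$ ranges over polynomials of degree $m-1$ with $P^{(m-1)}=1$. Define

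$$\Gamma(k)=\sup_I\ r(I)^{-\theta}\int_Ik^{-\theta}dt.$$

This quantity does not change when $k$ is multiplied by a constant.

**Theorem 3** *For each $m\ge1$ there are positive constants $c_m$ and $C_m$ with the following properties.*

*(a) For every measurable $k$ bounded away from zero and infinity,*

$$c_m\Gamma(k)\le\sup_{s>0}E_m(sk)\le8\,\Gamma(k).$$

*(b) For every $R\ge1$,*

$$c_m(1+\log R)^{1-\theta}\le\sup\Big\{E_m(k):\ \frac{\sup k}{\inf k}\le R\Big\}\le C_m(1+\log R)^{1-\theta}.$$

*The lower bound in (b) holds even if $k$ is required to be a polynomial.*

**Proof.** The minimizer $P$ in $r(I)$ is orthogonal in $L_2(I,dt/k)$ to all polynomials of lower degree. Hence it has $m-1$ simple zeros inside $I$.

*Upper bound in (a).* On $I$, solve $f^{(m)}=(-1)^{m-1}P/\{k\,r(I)\}$ with zero initial data at the left endpoint. By Taylor's formula and orthogonality, $f=1$ and $f'=\dots=f^{(m-1)}=0$ at the right endpoint. The penalty of $f$ on $I$ is $1/r(I)$.

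This function is monotone. For $m=1$ that is clear. For $m\ge2$, a sign change of $f'$, together with the endpoint conditions, would force at least $m$ sign changes of $f^{(m)}$, whereas $P$ has only $m-1$. Thus $0\le f\le1$.

By Lemma 1 we may assume that $F$ has a continuous positive density. Let $\lambda_-(t)$ be the infimum of $\int_0^tf^2dF+\int_0^tk(f^{(m)})^2$ subject to $f(t)=1$ and $f'(t)=\dots=f^{(m-1)}(t)=0$, with $\lambda_-(0)=0$. Define $\lambda_+(t)$ in the same way on $[t,1]$. Joining the two trial functions gives

$$1/W_F(t,t)\le\lambda_-(t)+\lambda_+(t).$$

For $s<t$, we can either continue a trial function by the constant 1 on $[s,t]$, or use the monotone function above, extended by zero to the left. Therefore

$$\lambda_-(t)\le\min\{\lambda_-(s),\,1/r([s,t])\}+F([s,t]).\tag{4.1}$$

Put $u_0=0$. Given $u_j<1$, let $u_{j+1}$ be the largest $u\le1$ such that

$$r([u_j,u])\,\{\lambda_-(u_j)+F([u_j,u])\}\le2.$$

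The left-hand side is continuous in $u$ and tends to zero as $u\downarrow u_j$. Write $I_j=[u_j,u_{j+1}]$ and $s_j=\lambda_-(u_j)+F(I_j)$. Then $r(I_j)\le2/s_j$, with equality if $u_{j+1}<1$.

By (4.1), $\lambda_-(t)\le F([0,t])$, so $s_j\le1$. Every interval with $u_{j+1}<1$ thus has $r(I_j)\ge2$. Since $r(I)\le|I|/\inf k$, the construction reaches 1 after finitely many steps.

Again by (4.1), we have $\lambda_-\le s_j$ on $I_j$, and

$$s_0=F(I_0),\qquad s_{j+1}\le\tfrac12s_j+F(I_j)+F(I_{j+1}).$$

Summing gives $\sum s_j\le4$. Hence

$$\int_0^1k^{-\theta}\lambda_-^{1+\theta}dt\le\sum_js_j^{1+\theta}\,\Gamma(k)\Big(\frac2{s_j}\Big)^\theta\le8\,\Gamma(k).$$

The same bound holds for $\lambda_+$. Since $\kappa_m\le1/2$, convexity gives $(\kappa_m/W_F)^{1+\theta}\le\frac12(\lambda_-^{1+\theta}+\lambda_+^{1+\theta})$ on the diagonal, and the upper bound follows.

*Lower bound in (a).* Fix $I$. The zeros of $P$ divide it into $m$ intervals. Let $K$ be one of them, and let $d(t)$ be the distance from $t\in K$ to the nearer endpoint of $K$. Then $|P|\ge d^{m-1}/(m-1)!$ on $K$, so

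$$D_K:=\int_K\frac{d^{2m-2}}k\,dt\le\{(m-1)!\}^2r(I).\tag{4.2}$$

Rescale $k$ so that $r(I)=1$. Choose $K$ carrying at least the fraction $1/m$ of $\int_Ik^{-\theta}$, and let $F$ be uniform on $K$.

For $f\in W_2^m$, let $T$ be its Taylor polynomial of degree $m-1$ at the midpoint of $K$. If $s$ lies between this midpoint and $t\in K$, then $|t-s|\le d(s)$. The integral remainder and (4.2) therefore give $\sup_K|f-T|\le\|f\|_F$. Expansion in Legendre polynomials gives

$$\sup_K|T|\le m\|T\|_{L_2(F)}\le2m\|f\|_F.$$

Thus $W_F(t,t)\le(2m+1)^2$ on $K$, and

$$E_m(k,F)\ge\frac1m\Big\{\frac{\kappa_m}{(2m+1)^2}\Big\}^{1+\theta}r(I)^{-\theta}\int_Ik^{-\theta}dt.$$

Taking the supremum over $I$ completes the proof of (a).

*Proof of (b).* Let $\sup k/\inf k\le R$, and let $K$ be any of the $m$ intervals above, of length $2\ell$. We have $D_K\ge2\theta\ell^{2m-1}/\sup k$. The part of $K$ where $d\le\ell R^{-\theta}$ contributes to $\int_Kk^{-\theta}$ at most

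$$2\ell R^{-\theta}(\inf k)^{-\theta}\le2\ell(\sup k)^{-\theta}\le2\{D_K/(2\theta)\}^\theta.$$

By Hölder's inequality, the rest contributes at most

$$D_K^\theta\Big(\int_{d>\ell R^{-\theta}}\frac{dt}{d(t)}\Big)^{1-\theta}=D_K^\theta(2\theta\log R)^{1-\theta}.$$

Summing over $K$ and using (4.2), we see that $\Gamma(k)/(1+\log R)^{1-\theta}$ is bounded by a constant depending only on $m$.

Conversely, for $R>1$ take $k=(t+\epsilon)^{2m-1}$ with $1+1/\epsilon=R^\theta$. Then $\int_0^1k^{-\theta}=\theta\log R$. The trial polynomial $(t+\epsilon)^{m-1}/(m-1)!$ gives $r([0,1])\le\theta\log R$. Hence $\Gamma(k)\ge(\theta\log R)^{1-\theta}$. A constant $k$ has $\Gamma(k)\ge1$, which covers small $R$. Both bounds in (b) now follow from (a). □

**Remark 3.** For $m=1$ the sharp inequality follows from the classical scalar Riccati equations $\lambda_-'=p-\lambda_-^2/k$ and $-\lambda_+'=p-\lambda_+^2/k$. They give $\int\lambda_\pm^2/k\le1$, and so $E_1(k)\le1$ for every $k$. Thus a variable smoothing parameter makes it possible to beat the WKB formula exactly when $m\ge2$.

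For $m\ge3$ and constant $k$, Theorem 3 bounds the gain by a constant depending only on $m$. We do not know whether that constant can be taken to be one.

## APPENDIX.

### 1. Proofs of Lemmas 1–3.

**Proof of Lemma 1.** The unit ball of $\|\cdot\|_F$ is relatively compact in $C[0,1]$. Hence $\int f^2d(F_j-F)\to0$ uniformly on it. It follows that $\|f\|_{F_j}/\|f\|_F\to1$ uniformly over $f\ne0$. By (2.1), $W_{F_j}(t,t)/W_F(t,t)\to1$ uniformly in $t$. □

**Proof of Lemma 2.** Whenever $b'=a-bc$ and $c'=2b-c^2+q$, differentiation gives

$$(af^2-2bff'+cf'^2)'=(a'+b^2)f^2+qf'^2+f''^2-(f''-cf'+bf)^2.\tag{A.1}$$

As long as the forward solution exists, we therefore have

$$\int_0^x\{\mu f^2+(f''-\nu f')^2\}=\big[af^2-2bff'+(c-\nu)f'^2\big](x)+\int_0^x(f''-cf'+bf)^2.$$

The last integral can be made zero for any prescribed $f(x)$ and $f'(x)$. The quadratic form in brackets is thus the attained minimum of the left-hand side. It is nonnegative, and it is positive definite for $x>0$ because $\mu>0$. Linear trial functions bound it uniformly in $x$. Hence the solution cannot blow up, and $a\ge0$, $c\ge\nu$.

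By reflection, the corresponding minimum over $[x,X]$ is $\tilde af^2+2\tilde bff'+(\tilde c+\nu)f'^2$, with the same properties. Put $A=a+\tilde a$. The sum of the two forms is $Af^2-2\delta ff'+\gamma f'^2$, which is positive definite for every $x$. So $\gamma>0$, and minimizing over $f'(x)$ with $f(x)=1$ gives $\lambda=A-\delta^2/\gamma$.

The formulas for $\delta'$ and $\gamma'$ now follow from (2.4). Put $\beta=b+\tilde b$ and $\eta=c-\tilde c$. Then

$$A'=-\beta\delta,\qquad\delta'=A-\tfrac12(\beta\gamma+\delta\eta),\qquad\gamma'=2\delta-\gamma\eta.$$

Consequently,

$$\lambda'=A'-\frac{2\delta\delta'}\gamma+\frac{\delta^2\gamma'}{\gamma^2}=-\frac{2\delta}\gamma\Big(A-\frac{\delta^2}\gamma\Big)=-\frac{2\delta}\gamma\lambda,$$

which gives the formula for $w'$. □

**Proof of Lemma 3.** At $x=X$ we have $\tilde a=0$, $\tilde c=-\nu$, $c=\gamma+\nu$ and $a=w^3+\delta^2/\gamma$. Minimizing over $\delta$ gives

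$$\Psi(X)\ge\tfrac32w^3-\tfrac16w^2\gamma+\tfrac1{12}\{(\gamma+\nu)^3+\nu^3\}.$$

The sum of the first two terms is negative only if $w<\gamma/9$, so it is at least $-\gamma^3/486$.

Let $u=(-\nu)_+$. We have $(\gamma-u)^3\ge\gamma^3/4-2u^3$. For $\gamma\ge u$ this follows from $\gamma^3\le4\{(\gamma-u)^3+u^3\}$, and for $\gamma<u$ it is immediate. The last term in the bound for $\Psi(X)$ is therefore at least $\gamma^3/48-u^3/4$. Hence $\Psi(X)\ge-u^3/4$. The bound at $x=0$ follows by reflection. □

### 2. Construction of nearly optimal designs.

**Proof of Lemma 4.** We prescribe the two Riccati solutions in WKB form and read off a design that dominates both.

Fix a nonnegative $y\in C_c^\infty(0,X)$ with $\int y^4=1$, and a function $\bar q\in C^\infty[0,X]$ with $\bar q\le q$. Let $\bar J$ be $J$ with $\bar q$ in place of $q$. These choices can make $\bar J(y)$ arbitrarily close to $J_*$. For a large parameter $H$, put

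$$z=\sqrt2Hy+H^{3/5},\qquad\rho=z'/z,\qquad e=2\rho^2-\rho'-\tfrac12\bar q,\qquad\chi=\tfrac72\rho^2-\tfrac52\rho'-\tfrac12\bar q.$$

Each derivative of $z$ is $O(H)$, and $z\ge H^{3/5}$. Hence, for $0\le j\le3$,

$$\rho^{(j)}=O(H^{2(j+1)/5}),\qquad z\rho^{(j)}=O(H^{1+2j/5}).\tag{A.2}$$

Define

$$c_\pm=z\mp2\rho,\qquad b_\pm=\tfrac12z^2\mp\tfrac32z'+e,\qquad a_\pm=\tfrac12z^3\mp\tfrac32zz'+z\chi\pm(e'-2e\rho).$$

Using $z'=z\rho$ and $z''=z(\rho'+\rho^2)$, one checks the exact equations

$$\pm c_\pm'=2b_\pm-c_\pm^2+\bar q,\qquad\pm b_\pm'=a_\pm-b_\pm c_\pm.$$

The functions $\mu_\pm=\pm a_\pm'+b_\pm^2$ are

$$\mu_\pm=\tfrac14z^4+z^2e+\tfrac94z'^2-\tfrac32(zz')'+\Big[\pm\{(z\chi)'-3z'e\}+(e'-2e\rho)'+e^2\Big].$$

By (A.2), the term in square brackets is uniformly $O(H^{9/5})$. Also $\mu_\pm=\frac14z^4\{1+o(1)\}$ uniformly, so $\mu_\pm>0$ for large $H$.

Let $\ell=H^{-5/8}$. Take $\mu$ to be the measure $\max(\mu_+,\mu_-)\,dx$ together with atoms of mass $\ell^{-3}=H^{15/8}$ at $0$, $\ell$, $X-\ell$ and $X$. Since $z$ is constant near the endpoints, $-\int z^2\rho'=2\int z'^2$. The total mass $M$ of $\mu$ therefore satisfies

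$$4M=\int z^4+\bar J(z)+o(H^2).\tag{A.3}$$

The atoms control the ends of the interval. On $[0,\ell]$ we have $|f'|\le|f(\ell)-f(0)|/\ell+(\ell\int_0^\ell f''^2)^{1/2}$. Thus, for an absolute constant $c_0>0$,

$$\ell^{-3}\{f(0)^2+f(\ell)^2\}+\int_0^\ell f''^2\ge c_0\Big\{\ell^{-3}f(\ell)^2+\ell^{-1}\sup_{[0,\ell]}f'^2\Big\}.$$

For large $H$ we have $z=H^{3/5}=o(\ell^{-1})$ near $x=\ell$. So $a_+(\ell)=o(\ell^{-3})$, $b_+(\ell)=o(\ell^{-2})$ and $c_+(\ell)=o(\ell^{-1})$. It follows that, for large $H$ and all $f$,

$$\int_{[0,\ell]}f^2d\mu+\int_0^\ell(f''^2+qf'^2)+\nu(0)f'(0)^2\ge\big[a_+f^2-2b_+ff'+c_+f'^2\big](\ell).$$

The reflected inequality holds at $X-\ell$.

Now let $\ell\le x\le X-\ell$. Integrate (A.1), with $\bar q$ in place of $q$, over $[\ell,x]$, and integrate its reflection over $[x,X-\ell]$. Since $\mu\ge\mu_\pm$ and $q\ge\bar q$, formula (2.2) shows that the functional in (2.3) is at least

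$$\big[(a_++a_-)f^2-2(b_+-b_-)ff'+(c_++c_-)f'^2\big](x).$$

Minimizing over $f'(x)$ with $f(x)=1$ gives

$$\lambda\ge z^3+2z\chi-\frac{9z'^2}{2z}=z^3+z\big(\tfrac52\rho^2-5\rho'-\bar q\big).$$

By convexity, $\lambda^{4/3}\ge z^4+\frac43z(\lambda-z^3)$. We integrate the resulting lower bound over $[\ell,X-\ell]$. Extending its integral to $[0,X]$ changes it by $O(\ell H^{12/5})=o(H^2)$. Hence

$$\int\lambda^{4/3}\ge\int z^4+\tfrac23\bar J(z)+o(H^2).\tag{A.4}$$

Finally, $\bar J(z)=2H^2\bar J(y)+o(H^2)$ and $M\sim H^4$. Put $h=M^{1/4}$. Since $M$ is continuous in $H$, every sufficiently large $h$ arises in this way. For the design corresponding to $\mu/M$, formulas (2.3), (A.3) and (A.4) give

$$E=\frac1{4M}\int\lambda^{4/3}\ge1-\frac{\bar J(y)+o(1)}{6h^2}.$$

Letting $\bar J(y)$ approach $J_*$ proves the Lemma. □
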